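# Sharp Stability of Wigner's Theorem via the Isometric Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wigner's theorem states that a map of pure quantum states which preserves transition probabilities comes from a unitary or antiunitary operator. Cuesta and Wolf asked how stable this conclusion is when the probabilities are preserved only up to an error $\varepsilon$. The known upper bounds are polynomial in the dimension $d$, while the known lower bound is logarithmic. In this paper, we use isometric approximation to close this gap. For maps of the pure states of $\mathbb C^d$ into themselves, the worst-case distance to an exact symmetry has order $\min\{1,\varepsilon\log d\}$, for all $d\ge2$ and $0<\varepsilon\le1$. If the target has at least $\sqrt d$ extra dimensions, the order becomes $\min\{1,\sqrt\varepsilon\log d\}$. For a uniformly random state, the factor $\log d$ disappears.

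## Introduction

A pure quantum state is a unit vector up to a phase. The transition probability of two states is their squared cosine similarity $|\langle x,y\rangle|^2$. Wigner's theorem (Wigner 1931; Bargmann 1964) derives the linearity of quantum symmetries from the preservation of this one quantity. Since probabilities are known only to finite precision, it is natural to ask how far an almost-symmetry can be from an exact one.

Xu et al. (2022) study a question of the same form in metric learning. They relate the Triplet Loss on the hardest samples to a Hausdorff-like distance from a family of ideal embeddings. Their argument passes through the largest pairwise discrepancy, called the isometric error, and the isometric approximation theorem.

We carry this scheme over to quantum states, with the exact symmetries as the ideal family. The isometric approximation theorem has a dimension-dependent constant, so we apply it only to subspaces of dimension at most four and then join the results. This leads to the optimal stability bound for Wigner's theorem, up to an absolute constant.

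## Literature Review

Cuesta and Wolf (2019) show that a map preserving transition probabilities within $\varepsilon$ lies within $4d\sqrt\varepsilon$, in Hilbert–Schmidt norm, of a linear map on Hermitian matrices. They also give a lower bound that is logarithmic in $d$. Cuesta (2019) uses type and cotype to reduce the upper bound to order $\sqrt{d\varepsilon}\log d$, which is the best bound known to us. These results leave an exponential gap in $d$, and their approximating linear maps need not be symmetries. Recent dimension-free estimates for the trace norm (Looi 2026) and for phase isometries (arXiv:2612.08841) concern maps with larger domains than the set of pure states.

For maps of vectors, the logarithm is well understood. Kalton (2003) proves a logarithmic bound for quasi-isometries of the Euclidean ball, and examples of Matoušková (2002) show that it is sharp. See also Vestfrid (2005) for nearisometries. Our Lemma 5 is a version of this known argument. It uses the dyadic estimate of Enflo, Lindenstrauss, and Pisier (1975) and the reduction to few vectors of Figiel, Lindenstrauss, and Milman (1977). Our first spiral example is the one used by Matoušková, Kalton, and Cuesta and Wolf.

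These vector results do not apply directly to states, because the image of a state has no preferred phase. Our main step is to choose all phases at once so that inner products are preserved within $C\varepsilon$, with $C$ independent of dimension.

## Background and Definitions

Let $d\ge2$, and let $K$ be a complex Hilbert space of dimension $D$, where $d\le D\le\infty$. We write $\langle x,y\rangle=y^*x$ and $|x|$ for the inner product and norm. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### Symmetries and Almost-Symmetries

A unit vector $x$ *represents* the state $P_x=xx^*$. The states of a space $E$ form the set $\mathcal P(E)$. The transition probability is $\tau(P_x,P_y)=\operatorname{Tr}(P_xP_y)=|\langle x,y\rangle|^2$. Since $\|P_x-P_y\|^2=1-|\langle x,y\rangle|^2$, we have

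$$\|P_x-P_y\|\le\min_{|\lambda|=1}|x-\lambda y|\le\sqrt2\,\|P_x-P_y\|.\tag{1}$$

The Hilbert–Schmidt and trace distances between pure states are fixed multiples of $\|P_x-P_y\|$.

**Definition 1. Isometric error.** For any map $f:\mathcal P(\mathbb C^d)\to\mathcal P(K)$, let

$$d_{\rm iso}(f)=\sup_{P,Q}\big|\tau(f(P),f(Q))-\tau(P,Q)\big|.$$

We call $f$ an *$\varepsilon$-symmetry* if $d_{\rm iso}(f)\le\varepsilon$. No continuity, measurability, or surjectivity is assumed.

**Definition 2. Hausdorff-like distance.** A *symmetry* is a map $P_x\mapsto P_{Ux}$, where $U:\mathbb C^d\to K$ is a linear or antilinear isometry. Let

$$d_{\rm haus}(f)=\inf_{g\text{ a symmetry}}\ \sup_P\|f(P)-g(P)\|.$$

This is the distance of Xu et al. with each state forming its own class. It never exceeds $1$.

### Isometric Approximation

**Definition 3. Nearisometry and thickness.** Let $A\subset\mathbb R^n$. A map $g:A\to\mathbb R^n$ is an *$\varepsilon$-nearisometry* if it changes each distance by at most $\varepsilon$. The *thickness* $\theta(A)$ is the infimum of the diameters of the orthogonal projections of $A$ onto lines.

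**Theorem 1** (Alestalo, Trotsenko, and Väisälä 2001, Theorem 3.3). *Let $A\subset\mathbb R^n$ be compact, with $\theta(A)\ge q\operatorname{diam}(A)$ for some $0<q\le1$. Every $\varepsilon$-nearisometry $A\to\mathbb R^n$ is uniformly within $c_n\varepsilon/q$ of an isometry of $\mathbb R^n$, where $c_n$ depends only on $n$.*

We also use two classical results. By Wigner's theorem, every bijection of $\mathcal P(\mathbb C^m)$ that preserves $\tau$ is a symmetry. By the Borsuk–Ulam theorem, every continuous odd map from a Euclidean sphere to itself is onto.

## Theory and Proofs

### Overview and Problem Setup

Fix an $\varepsilon$-symmetry $f$ with $0<\varepsilon\le1$, and put

$$\varepsilon_*=\begin{cases}\varepsilon&\text{if }D=d,\\ \sqrt\varepsilon&\text{if }D>d.\end{cases}$$

Our goal is $d_{\rm haus}(f)\le C\varepsilon_*\log d$. We first lift $f$ to a map of vectors. We then show that the lift is almost additive, and finally approximate it by a linear isometry. Only the last step depends on $d$.

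All of our upper bounds are trivial when $\varepsilon$ exceeds an absolute constant. In proving them, we therefore assume $\varepsilon\le\varepsilon_0$ for a sufficiently small absolute $\varepsilon_0>0$.

### Isometric Approximation Applied to Small Subspaces

**Lemma 1.** *Let $m\in\{2,3,4\}$. Every $\varepsilon$-symmetry $h:\mathcal P(\mathbb C^m)\to\mathcal P(\mathbb C^m)$ satisfies $d_{\rm haus}(h)\le C\varepsilon$.*

*Proof.* Let $\mathcal H$ be the Euclidean space of Hermitian $m\times m$ matrices, with inner product $\operatorname{Tr}(AB)$. The set $\mathcal P=\mathcal P(\mathbb C^m)$ is a compact smooth submanifold that spans $\mathcal H$. Fix a basis $P_1,\dots,P_{m^2}\in\mathcal P$.

The set $A=\{0,P_1,\dots,P_{m^2}\}$ is the vertex set of a nondegenerate simplex, so it has positive thickness. Put $h(0)=0$. Then $h$ changes squared distances in $A$ by at most $2\varepsilon$. Because $A$ is a fixed finite set, $h|_A$ is a $C\varepsilon$-nearisometry.

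Apply Theorem 1, and let $\Omega$ be the linear part of the resulting isometry. Its translation part has norm at most $C\varepsilon$, so $\|h(P_j)-\Omega P_j\|_2\le C\varepsilon$. For every $P\in\mathcal P$ and every $j$,

$$\big|\operatorname{Tr}[(h(P)-\Omega P)\,\Omega P_j]\big|\le\|\Omega P_j-h(P_j)\|_2+\varepsilon\le C\varepsilon.$$

The matrices $\Omega P_j$ form an isometric copy of a fixed basis. Hence

$$\|h(P)-\Omega P\|_2\le C\varepsilon\qquad\text{for all }P\in\mathcal P.\tag{2}$$

Let $\mathcal G$ be the compact Lie group of orthogonal maps of $\mathcal H$ that carry $\mathcal P$ onto itself. By Wigner's theorem, its elements act as symmetries. For orthogonal $\Omega$, define

$$\Phi(\Omega)=\max_{P\in\mathcal P}\operatorname{dist}(\Omega P,\mathcal P).$$

This function is continuous and invariant under left multiplication by $\mathcal G$. It vanishes exactly on $\mathcal G$, since an isometry of a compact metric space into itself is onto. We claim that, in the Frobenius metric,

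$$\operatorname{dist}(\Omega,\mathcal G)\le C\,\Phi(\Omega).\tag{3}$$

Suppose not. Then there are orthogonal maps $\Omega_n$ with $t_n=\operatorname{dist}(\Omega_n,\mathcal G)>0$ and $\Phi(\Omega_n)/t_n\to0$. Compactness gives $t_n\to0$. After left multiplication, we may assume that $I$ is a nearest point of $\mathcal G$ to $\Omega_n$.

Along a subsequence, $(\Omega_n-I)/t_n$ converges to a skew-symmetric map $B$ of norm one. By the nearest-point condition, $B$ is orthogonal to the Lie algebra of $\mathcal G$.

On the other hand, $\operatorname{dist}(P+t_nBP,\mathcal P)=o(t_n)$ for each $P\in\mathcal P$. Thus the vector field $P\mapsto BP$ is tangent to $\mathcal P$, and its flow $e^{sB}$ preserves $\mathcal P$. So $B$ belongs to the Lie algebra of $\mathcal G$, a contradiction.

This proves (3). Since (2) gives $\Phi(\Omega)\le C\varepsilon$, the lemma follows from (2) and (3). ∎

The image of a small subspace need not lie in a small subspace. The next lemma shows that the part lying outside affects inner products only to second order.

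**Lemma 2.** *Let $E\subset\mathbb C^d$ have dimension $m\in\{2,3,4\}$. For unit $x\in E$, one can choose representatives $u_E(x)$ of $f(P_x)$ such that*

$$\big|\langle u_E(x),u_E(y)\rangle-\sigma_E(\langle x,y\rangle)\big|\le C\varepsilon\tag{4}$$

*for all unit $x,y\in E$. Here $\sigma_E$ is either the identity or complex conjugation.*

*Proof.* Fix an orthonormal basis $e_1,\dots,e_m$ of $E$. Representatives of the states $f(P_{e_j})$ have pairwise inner products of modulus at most $\sqrt\varepsilon$. They therefore span an $m$-dimensional space $M$. Let $\Pi$ be the orthogonal projection onto $M$.

Extend a unit vector $x=x_1$ to an orthonormal basis $x_1,\dots,x_m$ of $E$. Let $u_j$ represent $f(P_{x_j})$, and put

$$Z=\sum_jf(P_{x_j})-\sum_jf(P_{e_j}).$$

Then $\operatorname{Tr}Z^2$ is a signed sum of $4m^2$ transition probabilities. The corresponding sum without $f$ is zero, because $\sum_jP_{x_j}=\sum_jP_{e_j}$. Hence $\|Z\|\le2m\sqrt\varepsilon$. The identity

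$$(I-\Pi)Zu_1=(I-\Pi)u_1+\sum_{j\ge2}\langle u_1,u_j\rangle(I-\Pi)u_j$$

now gives $|(I-\Pi)u_1|\le3m\sqrt\varepsilon$.

For a representative $u$ of a state in $f(\mathcal P(E))$, write $\tilde u=\Pi u/|\Pi u|$. Any two such vectors satisfy

$$\langle u,v\rangle=|\Pi u||\Pi v|\langle\tilde u,\tilde v\rangle+\langle(I-\Pi)u,(I-\Pi)v\rangle=\langle\tilde u,\tilde v\rangle+O(\varepsilon).\tag{5}$$

Thus $P_x\mapsto P_{\tilde u}$ is a $C\varepsilon$-symmetry from $\mathcal P(E)$ to $\mathcal P(M)$. Lemma 1 gives a unitary or antiunitary $V:E\to M$ with $\|P_{\tilde u}-P_{Vx}\|\le C\varepsilon$. By (1), we can choose the phase of $u=u_E(x)$ so that $|\tilde u-Vx|\le C\varepsilon$. Now (5) implies (4). ∎

### Recovering the Phases

**Lemma 3.** *After possibly replacing $f$ by $P_x\mapsto f(P_{\bar x})$, there is a map $F_0:\mathbb C^d\to K$ such that $F_0(x)$ represents $f(P_x)$ for unit $x$, and*

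$$F_0(\lambda x)=\lambda F_0(x),\qquad\big|\langle F_0(x),F_0(y)\rangle-\langle x,y\rangle\big|\le\eta|x||y|\tag{6}$$

*for all $x,y\in\mathbb C^d$ and $\lambda\in\mathbb C$, where $\eta=C\varepsilon$.*

*Proof.* Fix $u_E$ and $\sigma_E$ for every subspace covered by Lemma 2. Following Bargmann (1964), consider the product $\langle x,y\rangle\langle y,z\rangle\langle z,x\rangle$, which depends only on the three states. For orthonormal $e_1,e_2$, its value on

$$e_1,\qquad(e_1+e_2)/\sqrt2,\qquad(e_1+ie_2)/\sqrt2$$

is $(1-i)/4$. If $e_1,e_2\in E$, its value on the image states is $\sigma_E((1-i)/4)+O(\varepsilon)$. Therefore $\sigma_E=\sigma_{E'}$ whenever $E\cap E'$ contains a complex plane.

Any two planes lie in a common subspace of dimension at most four, so all the $\sigma_E$ agree. After the replacement in the statement, if needed, they are all the identity.

Fix a unit vector $e$ and a representative $u_0$ of $f(P_e)$. For each $E$ containing $e$, multiply $u_E$ by a constant phase so that $u_E(e)=u_0$. We claim that

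$$|u_E(x)-u_{E'}(x)|\le C\varepsilon\qquad\text{if }e,x\in E\subset E'\text{ and }|x|=1.\tag{7}$$

Write $u_E(x)=\omega(x)u_{E'}(x)$, where $|\omega(x)|=1$ and $\omega(e)=1$. Applying (4) in both subspaces gives

$$|\omega(x)-\omega(y)|\,|\langle x,y\rangle|\le C\varepsilon.$$

Choose a phase $\lambda$ with $\langle\lambda x,e\rangle\ge0$, and let $y=(e+\lambda x)/|e+\lambda x|$. Then $|\langle y,e\rangle|=|\langle y,x\rangle|\ge1/\sqrt2$. Passing from $e$ to $y$ to $x$ gives $|\omega(x)-1|\le C\varepsilon$, which is (7).

Choose one unit vector $x$ on each complex line, together with a plane $E_x$ containing $e$ and $x$. Define $F_0(\lambda x)=\lambda u_{E_x}(x)$. For two chosen vectors $x,y$, apply (7) and (4) with $E'=E_x+E_y$, which has dimension at most three. This proves (6). ∎

Conjugation preserves the family of symmetries, the dimensions of subspaces, and the uniform measure on the sphere. We therefore assume from now on that the replacement has been made.

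### Recovering Additivity

**Definition 4. $\kappa$-additive map.** A map $F:\mathbb C^d\to K$ is *$\kappa$-additive* if it is Borel, takes values in a finite-dimensional subspace, and satisfies

$$F(\lambda x)=\lambda F(x),\qquad|F(x)|=|x|,\qquad|\Delta_F(x,y)|\le\kappa(|x|+|y|)$$

for all $x,y,\lambda$. Here $\Delta_F(x,y)=F(x+y)-F(x)-F(y)$.

**Lemma 4.** *For some $\kappa\le C\varepsilon_*$, there is a $\kappa$-additive map $F$ with $\|f(P_x)-P_{F(x)}\|\le\kappa$ for every unit $x$.*

*Proof.* Write $\Delta=\Delta_{F_0}(x,y)$ and $\ell=|x|+|y|$. By (6),

$$|\langle\Delta,F_0(z)\rangle|\le2\eta\ell|z|\qquad\text{for all }z.\tag{8}$$

Using $z=x+y$, $z=x$, and $z=y$ gives $|\Delta|^2\le4\eta\ell^2$.

When $D=d$, we can improve this estimate. We may assume $\eta\le1/64$. Choose a finite set $S=-S$ of unit vectors such that every unit vector is at distance less than $1/8$ from $S$. On the unit sphere, define

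$$g(z)=\frac{\sum_{s\in S}[\,1/8-|z-s|\,]_+\,F_0(s)}{\sum_{s\in S}[\,1/8-|z-s|\,]_+},$$

where $[a]_+=\max(a,0)$. This map is continuous and odd. By (6), $|F_0(z)-F_0(s)|^2\le|z-s|^2+2\eta$, so $|g(z)-F_0(z)|\le1/4$. In particular, $|g(z)|\ge3/4$.

By the Borsuk–Ulam theorem, $g/|g|$ is onto. Hence for each unit $w\in K$, there is a unit $z$ with $g(z)=|g(z)|w$, and so $|\langle w,F_0(z)\rangle|\ge1/2$. Taking $w$ parallel to $\Delta$ in (8) gives $|\Delta|\le4\eta\ell$.

In both cases, $|\Delta|\le\kappa_0\ell$ with $\kappa_0=C\varepsilon_*\le1$. It remains to obtain measurability.

Fix an ordered finite $\kappa_0$-net of the unit sphere. For $x\ne0$, let $s$ be the first net point that maximizes $|\langle x,s\rangle|$. Put

$$x'=|x|\frac{\langle x,s\rangle}{|\langle x,s\rangle|}\,s,\qquad F(x)=F_0(x'),\qquad F(0)=0.$$

The map $F$ is Borel, homogeneous, and norm-preserving, and its values span a finite-dimensional space. Since $|x-x'|\le\kappa_0|x|$,

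$$|F_0(x)-F(x)|\le|x-x'|+\kappa_0(|x'|+|x-x'|)\le3\kappa_0|x|.$$

The lemma follows with $\kappa=7\kappa_0$. ∎

### Recovering the Symmetry

**Lemma 5.** *Let $F$ be $\kappa$-additive, and let $E\subset\mathbb C^d$ have dimension $m\ge2$. There is a linear map $T:E\to K$ with $|F(x)-Tx|\le\beta|x|$ on $E$, where $\beta=\sqrt2\,\kappa\lceil2\log_2m\rceil$.*

*Proof.* All linear maps below take values in the finite-dimensional span of the values of $F$.

Let $\mu$ be a finitely supported probability measure on the unit sphere of $E$, and put $\Sigma=\int xx^*\,d\mu$. Let $G$ be a circular complex Gaussian vector with covariance $\Sigma$. Define $T_\Sigma=\mathbb E[F(G)G^*]\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. We first show that

$$\int|F(x)-T_\Sigma x|^2\,d\mu\le\beta^2.\tag{9}$$

The nonnegative measures on $\operatorname{supp}\mu$ with second moment $\Sigma$ form a polytope defined by $m^2$ real linear equations. Its vertices have at most $m^2$ atoms. Since $T_\Sigma$ depends only on $\Sigma$, it suffices to prove (9) at a vertex.

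Let its atoms be $x_i$, with masses $\mu_i$, and put $v_i=\sqrt{\mu_i}\,x_i$. Add zero vectors to obtain $2^h$ indices, where $h=\lceil2\log_2m\rceil$. Realize $G$ as $\sum_ig_iv_i$, with independent standard complex Gaussians $g_i$. Set

$$R=F(G)-\sum_ig_iF(v_i).$$

For a set of indices $I$, write $G_I=\sum_{i\in I}g_iv_i$. By telescoping, $R$ is the sum of $\Delta_F(G_{I'},G_{I''})$ over dyadic intervals $I$ with halves $I',I''$.

The terms at one level are independent. They have mean zero because $F$ is odd. Their sum therefore has second moment at most $2\kappa^2\sum_i|v_i|^2=2\kappa^2$. There are $h$ levels, so $\mathbb E|R|^2\le\beta^2$.

Gaussian conditioning gives $\mathbb E[\bar g_i\mid G]=G^*\Sigma^+v_i$. Hence $\mathbb E[R\bar g_i]=T_\Sigma v_i-F(v_i)$. Bessel's inequality now yields

$$\sum_i|F(v_i)-T_\Sigma v_i|^2\le\mathbb E|R|^2\le\beta^2,$$

which is (9).

Next, let $A$ be a finite set of unit vectors in $E$ that contains a basis. Choose $T$ to minimize $\max_{x\in A}|F(x)-Tx|^2$. At this minimizer, zero is a convex combination of the gradients of the terms attaining the maximum. Thus there is a probability measure $\mu$ on the hardest points of $A$ for which $T$ minimizes the convex function $\int|F(x)-Tx|^2d\mu$. By (9),

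$$\max_{x\in A}|F(x)-Tx|^2=\int|F(x)-Tx|^2\,d\mu\le\beta^2.$$

For each such $A$, the maps satisfying this bound form a nonempty compact set. These sets have the finite intersection property, so one map works on the whole sphere. ∎

**Theorem 2.** *Let $f$ be an $\varepsilon$-symmetry. For every subspace $E\subset\mathbb C^d$ of dimension $m\ge2$, there is a symmetry $g$ with*

$$\|f(P)-g(P)\|\le C\varepsilon_*\log m\qquad\text{for all }P\in\mathcal P(E).$$

*In particular, $d_{\rm haus}(f)\le C\varepsilon_*\log d$.*

*Proof.* Take $F$ from Lemma 4 and $T$ from Lemma 5. Since $F$ preserves norms, every singular value of $T$ is within $\beta$ of $1$. Replacing these values by $1$ gives a linear isometry $U:E\to K$ with $\|T-U\|\le\beta$. It extends to $\mathbb C^d$ because $D\ge d$. By (1), every unit $x\in E$ satisfies

$$\|f(P_x)-P_{Ux}\|\le\kappa+2\beta\le C\varepsilon_*\log m.\qquad∎$$

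The next theorem gives lower bounds, even for approximation by linear maps that are not symmetries.

**Theorem 3.** *Let $0<\varepsilon\le1$. There is an $\varepsilon$-symmetry $f$ such that every real-linear map $L$ from Hermitian $d\times d$ matrices to bounded operators on $K$ satisfies*

$$\sup_P\|f(P)-L(P)\|\ge\begin{cases}c\min\{1,\ \varepsilon\log d\}&\text{if }D=d,\\ c\min\{1,\ \sqrt\varepsilon\log(1+\min\{D-d,d\})\}&\text{if }D>d.\end{cases}$$

We prove Theorem 3 in the Illustrative Examples section. Together, Theorems 2 and 3 give our main result.

**Corollary 1.** *Let $W(d,D,\varepsilon)$ be the supremum of $d_{\rm haus}(f)$ over all $\varepsilon$-symmetries. For all $d\ge2$ and $0<\varepsilon\le1$, up to absolute constant factors,*

$$W(d,d,\varepsilon)\asymp\min\{1,\varepsilon\log d\},$$

$$W(d,D,\varepsilon)\asymp\min\{1,\sqrt\varepsilon\log d\}\qquad\text{if }D\ge d+\sqrt d.$$

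*The same orders hold when symmetries are replaced by arbitrary real-linear maps.*

*Proof.* Every symmetry extends to a real-linear map on Hermitian matrices. The upper bounds follow from Theorem 2 and $d_{\rm haus}\le1$. The lower bounds follow from Theorem 3. ∎

Finally, the dimension plays no role if the hardest state is replaced by a random one.

**Theorem 4.** *For every $\varepsilon$-symmetry $f$, there is a symmetry $g$ such that a uniformly random unit vector $x$ satisfies*

$$\mathbb E\,\|f(P_x)-g(P_x)\|^2\le C\varepsilon_*^2.$$

*If $f$ is not measurable, the expectation is an outer expectation.*

Appendix A contains the proof.

## Illustrative Examples

We now construct the maps that prove Theorem 3. Regard $\mathbb C^d$ as a subspace of $K$, with standard basis $e_1,\dots,e_d$. Put $m=d-1$ if $D=d$, and $m=\min\{d-1,D-d\}$ otherwise. Given $f$ and $L$, write $\delta=\sup_P\|f(P)-L(P)\|$.

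**Moving one state.** Suppose $m=1$. Let $f$ fix every state except $P_{e_1}$. Send that state to $P_v$, where $v=\sqrt{1-\varepsilon_*^2}\,e_1+\varepsilon_*w$.

If $D=d$, take $w=e_2$. Transition probabilities then change by at most $\|P_v-P_{e_1}\|=\varepsilon$. If $D>d$, take a unit vector $w\perp\mathbb C^d$. The affected probabilities are then multiplied by $1-\varepsilon$.

In both cases, $f$ is an $\varepsilon$-symmetry with a jump of size $\varepsilon_*$. Since $L$ is continuous, $\delta\ge\varepsilon_*/2$. This proves Theorem 3 when $m=1$, as its logarithms are then at most $\log3$.

**Two spirals.** Suppose $m\ge2$. Define

$$\psi(s)=\begin{cases}e^{is}\in\mathbb C&\text{if }D=d,\\ (\cos s,\sin s)\in\mathbb C^2&\text{if }D>d.\end{cases}$$

Fix $t>0$. For a unit vector $x$, form $S(x)$ by replacing each coordinate $x_j$, $j\le m$, with $x_j\psi(t\log|x_j|)$. Zero coordinates remain zero. The result is a unit vector in $\mathbb C^d$ or in $\mathbb C^{d+m}\subset K$. Since $S(\lambda x)=\lambda S(x)$ for $|\lambda|=1$, the map $f(P_x)=P_{S(x)}$ is well defined.

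For $a,b>0$ and $r=\log(a/b)$, both $ab|r|$ and $abr^2/2$ are at most $ab\cosh r=(a^2+b^2)/2$. Also $|e^{itr}-1|\le t|r|$ and $|\cos(tr)-1|\le t^2r^2/2$. Summing over coordinates with $a=|x_j|$ and $b=|y_j|$ gives

$$|\langle S(x),S(y)\rangle-\langle x,y\rangle|\le\begin{cases}t&\text{if }D=d,\\ t^2&\text{if }D>d.\end{cases}$$

Transition probabilities change by at most twice this amount. Thus $f$ is an $\varepsilon$-symmetry when

$$t=\min\{\varepsilon_*/2,\ 2\pi/\log m\}.$$

For a unit vector $y\in\operatorname{span}(e_1,\dots,e_m)$, put $x_\pm=(e_d\pm y)/\sqrt2$. Then $S(x_\pm)=(e_d\pm b(y))/\sqrt2$, where

$$b(y)=\big(y_j\,\psi(t\log(|y_j|/\sqrt2))\big)_{j\le m}\perp e_d.$$

We have $P_{x_+}-P_{x_-}=ye_d^*+e_dy^*$ and $(f(P_{x_+})-f(P_{x_-}))e_d=b(y)$. Therefore the real-linear map $Ay=L(ye_d^*+e_dy^*)e_d$ satisfies

$$|b(y)-Ay|\le2\delta.\tag{10}$$

Let $J$ be the linear map with $Je_j=b(e_j)$ for $j\le m$. Take $y=m^{-1/2}\sum_{j\le m}\xi_je_j$, with independent uniform signs $\xi_j$. By (10),

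$$\mathbb E|(A-J)y|^2=\frac1m\sum_{j\le m}|Ae_j-b(e_j)|^2\le4\delta^2.$$

So some choice of signs has $|b(y)-Jy|\le4\delta$. Yet every choice satisfies

$$|b(y)-Jy|=2\sin\frac{t\log m}{4}\ge\frac{t\log m}{\pi}.$$

It follows that

$$\delta\ge\min\Big\{\frac12,\ \frac{\varepsilon_*\log m}{8\pi}\Big\}.$$

The logarithms in Theorem 3 are at most $\log(m+2)\le2\log m$. This completes its proof. ∎

## Discussion

### Insights on Hard and Random States

For self-maps, Corollary 1 determines the precision needed to certify a symmetry. To guarantee a small uniform error $\delta$, it is necessary and sufficient to preserve transition probabilities to order $\delta/\log d$.

Theorems 2 and 4 show where this logarithm comes from. Any $N\ge2$ prescribed states can be matched within $C\varepsilon\log N$, whatever the ambient dimension. A random state can be matched within $C\varepsilon$ in root mean square. Thus random sampling can miss a factor of $\log d$ that the hardest state reveals.

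The two spirals explain the two powers of $\varepsilon$. With spare dimensions, a perturbation of size $t$ can change inner products by only $t^2$. In equal dimensions, the Borsuk–Ulam argument in Lemma 4 shows that every direction is detected by some image state.

### Limitations and Future Work

Our upper-bound constants are absolute but not explicit, because Lemma 1 uses compactness in dimensions two, three, and four. For targets with few extra dimensions, namely $D>d$ with $\log(1+D-d)=o(\log d)$, our upper and lower bounds need not match. Maps of mixed states are not treated here.

## Conclusion

We have shown that the stability modulus of Wigner's theorem on $\mathbb C^d$ has order $\min\{1,\varepsilon\log d\}$. This closes the exponential gap left by Cuesta and Wolf, improves the dependence on $\varepsilon$ from a square root to linear, and produces an exact symmetry as the approximation. Isometric approximation on small subspaces supplies the phases with no loss in dimension, which reduces the problem to the stability of almost additive maps.

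## References

Alestalo, P.; Trotsenko, D. A.; and Väisälä, J. 2001. Isometric approximation. *Israel Journal of Mathematics*, 125: 61–82.

Bargmann, V. 1964. Note on Wigner's theorem on symmetry operations. *Journal of Mathematical Physics*, 5: 862–868.

Cuesta, J. 2019. Type and cotype constants and the linear stability of Wigner's symmetry theorem. *Symmetry*, 11(9): 1107.

Cuesta, J.; and Wolf, M. M. 2019. Are almost-symmetries almost linear? *Journal of Mathematical Physics*, 60: 082101.

Enflo, P.; Lindenstrauss, J.; and Pisier, G. 1975. On the "three space problem". *Mathematica Scandinavica*, 36: 199–210.

Figiel, T.; Lindenstrauss, J.; and Milman, V. D. 1977. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139: 53–94.

Kalton, N. J. 2003. A remark on quasi-isometries. *Proceedings of the American Mathematical Society*, 131: 1225–1231.

Looi, S. 2026. Stability of isometries of quantum states. arXiv:2609.37133.

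Matoušková, E. 2002. Almost isometries of balls. *Journal of Functional Analysis*, 190: 507–525.

*Sharp stability for approximate phase isometries in real $L^p$ spaces.* 2026. arXiv:2612.08841.

Vestfrid, I. A. 2005. ε-Isometries in Euclidean spaces. *Nonlinear Analysis*, 63: 1191–1198.

Wigner, E. P. 1931. *Gruppentheorie und ihre Anwendung auf die Quantenmechanik der Atomspektren*. Vieweg.

Xu, A.; Hsieh, J.-Y.; Vundurthy, B.; Cohen, E.; Choset, H.; and Li, L. 2022. Mathematical justification of hard negative mining via isometric approximation theorem. arXiv:2210.11173.

## Appendix A. Proof of Theorem 4

*Proof.* Take $F$ and $\kappa$ from Lemma 4. Let $\gamma,\gamma'$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Put $T=\mathbb E[F(\gamma)\gamma^*]$ and $R(x)=F(x)-Tx$. For a random vector $Y$, write $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$.

We first bound $R$. The definition of $T$ gives $\mathbb E[R(\gamma)\bar\gamma_j]=0$. The substitution $\gamma\mapsto i\gamma$ gives $\mathbb E[R(\gamma)\gamma_j]=0$. Since $R$ is also odd, its real Hermite expansion contains only degrees three and higher.

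Conditional expectation between standard Gaussian vectors of correlation $2^{-1/2}$ multiplies degree $k$ by $2^{-k/2}$. By homogeneity, it follows that

$$\big\|\mathbb E[R(\gamma+\gamma')\mid\gamma]\big\|_{L^2}\le\sqrt2\cdot2^{-3/2}\|R(\gamma)\|_{L^2}=\tfrac12\|R(\gamma)\|_{L^2}.$$

Now $\Delta_F(\gamma,\gamma')=R(\gamma+\gamma')-R(\gamma)-R(\gamma')$ has $L^2$ norm at most $2\kappa\sqrt d$. Conditioning on $\gamma$ therefore gives

$$\|R(\gamma)\|_{L^2}\le4\kappa\sqrt d.\tag{11}$$

Next we bound the singular values $s_1,\dots,s_d$ of $T$. Divide them into two families, according to whether $s_j\ge1$ or $s_j<1$. Order each family by decreasing $|s_j-1|$. Cut it into consecutive blocks of sizes $1,2,4,\dots$, allowing the last block to be shorter.

For a block $b$, let $m_b$ be its size and $r_b$ the root mean square of its singular values. Let $\gamma_b$ be the projection of $\gamma$ onto the span of its right singular vectors.

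Within each family, add the vectors $\gamma_b$ in order. Adding a block of size at most $2^k$ to the preceding $2^k-1$ coordinates creates an additivity defect of $L^2$ norm at most $2\kappa2^{k/2}$, and here $2^k\le d$. Joining the two families costs at most $2\kappa\sqrt d$. Summing the geometric series gives

$$\Big\|F(\gamma)-\sum_bF(\gamma_b)\Big\|_{L^2}\le C\kappa\sqrt d.\tag{12}$$

The vectors $F(\gamma_b)-T\gamma_b$ are independent and centered. Moreover, $\|F(\gamma_b)\|_{L^2}=\sqrt{m_b}$ and $\|T\gamma_b\|_{L^2}=r_b\sqrt{m_b}$. By (11) and (12),

$$\sum_bm_b(r_b-1)^2\le\sum_b\|F(\gamma_b)-T\gamma_b\|_{L^2}^2=\Big\|\sum_bF(\gamma_b)-T\gamma\Big\|_{L^2}^2\le C\kappa^2d.$$

The first block of each family is a singleton. If a block follows $b$, it has at most $2m_b$ entries, and each satisfies $|s_j-1|\le|r_b-1|$. Hence

$$\sum_j(s_j-1)^2\le3\sum_bm_b(r_b-1)^2\le C\kappa^2d.\tag{13}$$

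Let $U$ be a linear isometry obtained by replacing the singular values of $T$ by $1$. From (11) and (13), $\mathbb E|F(\gamma)-U\gamma|^2\le C\kappa^2d$.

The direction $x=\gamma/|\gamma|$ is uniform and independent of $|\gamma|$, and $\mathbb E|\gamma|^2=d$. Homogeneity thus gives $\mathbb E|F(x)-Ux|^2\le C\kappa^2$. Finally, $\|f(P_x)-P_{Ux}\|\le\kappa+|F(x)-Ux|$ by Lemma 4 and (1). Since $\kappa\le C\varepsilon_*$, the theorem follows. ∎
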